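# Sharp Limits on Distinguishing Sequential from Simultaneous Moves in Dynamic Entry Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blevins and Kim (2024) find large biases when a simultaneous-move game is fitted to snapshots of a continuous time game, and conversely. We determine when snapshots can reveal the correct timing in entry-exit games with observed states and one equilibrium in the data. They can, at every sampling interval $\Delta$, if some firm responds to a market size that moves at constant rates on a ladder of three or more levels. In general they cannot: for every $\Delta$ we construct two duopolies with strategic interaction, one with each timing, whose snapshots have the same distribution. With a fixed number of firms, a fixed market size process, and hazards in a fixed positive interval $[\underline h,\bar h]$, the largest log hazard response compatible with such an equivalence is $\frac{4}{1215}(\bar h-\underline h)^3\Delta^3+O(\Delta^4)$. For small $\Delta$ and $M\ge\Delta^{-2}$ markets observed twice, the minimax threshold for rejecting simultaneous moves is of order $\Delta^3+(M\Delta^2)^{-1/4}$. It is of order $(M\Delta^2)^{-1/2}$ under strategic substitutes.

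## 1 Introduction

This paper asks whether snapshot data can reveal the timing of moves in a dynamic discrete game. In *discrete time* models, players move at once and their actions are independent given the state (Aguirregabiria and Mira, 2007). In *continuous time* models, they move one at a time at random dates (Doraszelski and Judd, 2012; Arcidiacono, Bayer, Blevins, and Ellickson, 2016). Both kinds of model are estimated from markets observed at fixed intervals.

Blevins and Kim (2024), henceforth BK, show by simulation that the choice matters. In their Section 4.4 and Appendix C, each model gives badly biased entry costs and competitive effects when the other generated the data. They recommend choosing on institutional grounds. The strongest version of their finding would be that, once players react to each other, no game with one timing can imitate a game with the other, whatever its payoffs. A specification test could then make the choice.

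Our goal is to find how much of this stronger statement is true for entry-exit games with observed states and a single equilibrium in the data. First, it is true in BK's Monte Carlo model whenever market size affects profits, for every equilibrium and every sampling interval $\Delta$. Second, it is false in their general framework, however small $\Delta$ is. We construct exactly equivalent duopolies, with entry costs allowed to depend on the rival's status. For a fixed state space and hazards in a fixed positive range, we show that the interaction in any such example is $O(\Delta^3)$, and our examples attain the best constant. Third, in the same class and for small $\Delta$, we obtain matching upper and lower bounds for testing. The threshold falls only with the fourth root of the sample size. In one duopoly, where a rival's presence doubles or halves every hazard, no 5% test has power above 22% with the 400 markets that BK use.

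It is well known that time aggregation can create contemporaneous dependence. See Breitung and Swanson (2002) for linear time series, and Nodelman, Shelton, and Koller (2002) for the related entanglement of jump processes with one move at a time. Conditional independence of actions has been used to test for multiple equilibria (de Paula and Tang, 2012; Otsu and Pesendorfer, 2023). Our question is when the dependence cancels in every state, and how small it can be otherwise. Blevins (2025) studies identification from snapshots, and Blevins and Jeong (2026) study uniqueness of equilibrium, both with continuous time maintained. Doraszelski and Escobar (2019) show that equilibria of certain separable games become insensitive to the order of moves as periods shrink. Their result is a limit with payoffs held fixed, whereas we compare exact distributions at a positive interval with payoffs unknown. We know of no earlier equivalence result or testing bound of this kind.

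Section 2 sets out the two models. Section 3 states the results, Section 4 evaluates an example, and Section 5 concludes.

## 2 Model

### 2.1 Setting

**State space.** There are $N\ge2$ firms. The state is $x=(s,a)$, where $s\in\{1,\dots,n\}$ is market size and $a\in\{0,1\}^N$ records which firms are active. The case $n=1$ is allowed. A *duopoly* has $N=2$ and $n=1$. A *move* $j$ is either a change of status by firm $j$ or a jump of market size that has positive rate. We write $x^j$ for the resulting state.

**Sequential moves.** Market size has an irreducible intensity matrix $Q_0$. Firm $i$ receives opportunities at rate $\lambda$ and switches status with conditional choice probability (CCP) $\sigma_i(x)\in(0,1)$. Its hazard is $h_i(x)=\lambda\sigma_i(x)$. These rates form an intensity matrix $Q$, and snapshots have transition matrix $P_h(\Delta)=\exp(\Delta Q)$.

**Simultaneous moves.** A discrete time game with independent private shocks has a transition matrix of the form
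$$
P(x,x')=P_0(s,s')\prod_{i=1}^N P_i(a_i'\mid x). \tag{1}
$$
Let $\mathcal S$ be the set of all such matrices.

**Strength of interaction.** For a firm $i$ and a move $j\ne i$, define
$$
L_{ij}(x)=\ln h_i(x^j)-\ln h_i(x),\qquad \epsilon(h)=\max_{i,j,x}|L_{ij}(x)|.
$$
We set $L_{ji}=0$ when $j$ is a jump of market size. If $\epsilon(h)=0$, the components of the state evolve independently and $P_h(\Delta)\in\mathcal S$.

For two firms let $\chi_{ij}(x)=(-1)^{a_i+a_j}$, written $\chi$ in a duopoly. We say that $h$ has *strategic substitutes* if $\chi_{ij}L_{ij}\le0$ for all firms $i\neq j$. This means that an active rival weakly lowers entry hazards and weakly raises exit hazards.

**Example 1.** Consider a duopoly with $h_1=b(1-\delta\chi)$ and $h_2=b(1+\delta\chi)$, where $0<\delta<1$. Firm 1 is attracted by its rival and firm 2 is deterred, and $\epsilon(h)=\ln\frac{1+\delta}{1-\delta}$. With $y_i=(-1)^{a_i}$,
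$$
Qy_1=-2b(y_1-\delta y_2),\qquad Qy_2=-2b(y_2+\delta y_1),\qquad Q\chi=-4b\chi .
$$
Put $\gamma=e^{-2b\Delta}$ and $\theta=2b\delta\Delta$, and let primes denote the next snapshot. Then
$$
\begin{gathered}
\mathrm E_xy_1'=\gamma(y_1\cos\theta+y_2\sin\theta),\qquad
\mathrm E_xy_2'=\gamma(y_2\cos\theta-y_1\sin\theta),\\
\operatorname{Cov}_x(y_1',y_2')=2\gamma^2\chi\sin^2\theta .
\end{gathered}\tag{2}
$$
The responses are of first order in $\delta$, but the departure from (1) is of second order. ∎

### 2.2 Payoffs and CCP Representation

Let the choice-specific shocks be independent, centered, type I extreme value variables. Given flow payoffs $u_i$, switching payoffs $\psi_i$, and a discount rate $\rho>0$, the CCPs form a Markov perfect equilibrium if and only if there are value functions $V_i$ with
$$
\rho V_i=u_i+Q_{-i}V_i-\lambda\ln(1-\sigma_i),\qquad
\operatorname{logit}\sigma_i(x)=\psi_i(x)+V_i(x^i)-V_i(x). \tag{3}
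$$
Here $Q_{-i}$ is the intensity matrix with firm $i$'s moves removed. Setting $V_i=0$ shows that any hazards in $(0,\lambda)$ arise from some payoffs.

For the examples we use a conventional normalization. Duopoly payoffs are *standard* if inactive firms earn nothing, exit is free, and firm $i$ has a profit $u_i(a_j)$ and an entry cost $F_i(a_j)$, both unrestricted in sign. In discrete time the period payoff is then $a_i'[u_i(a_j')-(1-a_i)F_i(a_j)]$, with discount factor $\beta\in(0,1)$. The following lemma applies the inversion of Hotz and Miller (1993). All proofs are in Appendix A.

**Lemma 1.** *Fix $\lambda$, $\rho$, and $\beta$, and consider a duopoly.*

*(a) Any hazards in $(0,\lambda)$ are an equilibrium of a continuous time game with unique standard payoffs.*

*(b) Let $P_1,P_2$ be CCPs in $(0,1)$ such that, for $i\ne j$, $P_j(1\mid x)$ differs between the two states with $a_i=1$. They are an equilibrium of a discrete time game with unique standard payoffs.*

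## 3 Identifying and Testing the Timing of Moves

### 3.1 Identification from Market Size

We begin with a positive result that restricts neither the sampling interval nor the size of the hazards.

**Proposition 1.** *Suppose that $n\ge3$ and that market size rises one level at rate $q_1>0$ and falls one level at rate $q_2>0$ whenever possible. Let $\Delta>0$.*

*(a) If some hazard depends on $s$, then $P_h(\Delta)\notin\mathcal S$.*

*(b) Suppose that flow payoffs are $a_i[\theta_{\mathrm{RS}}\,g(s)+u_i(a_{-i})]$, with $g$ nonconstant and $\theta_{\mathrm{RS}}\ne0$, and that switching payoffs do not depend on $s$. Then $P_h(\Delta)\notin\mathcal S$ in every equilibrium.*

Part (b) covers BK's Monte Carlo model. No choice of discrete time payoffs reproduces its snapshots. The evidence comes from dependence between market size and the firms' actions. We next show that interaction among firms need not leave such evidence.

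### 3.2 Observational Equivalence

**Assumption 1 (Bounded hazards).** The number of firms $N\geq 2$, the matrix $Q_0$, and bounds $0<\underline h<\bar h<\lambda$ are fixed. Hazards belong to $\mathcal H=\{h:\underline h\le h_i(x)\le\bar h\text{ for all }i,x\}$.

Let $\mathcal H^-\subset\mathcal H$ be the subset with strategic substitutes. The positive constants $c$, $C$, and $\Delta_0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the objects in Assumption 1.

**Proposition 2.**

*(a) For every $\lambda>0$ and $\Delta>0$ there are a sequential-move duopoly and a simultaneous-move duopoly, both with standard payoffs, that have equilibria with the same snapshot transition matrix. In both equilibria, each firm's entry and exit probabilities depend on its rival's status.*

*(b) Under Assumption 1, as $\Delta\to0$,*
$$
\sup\{\epsilon(h):h\in\mathcal H,\ P_h(\Delta)\in\mathcal S\}
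=\frac{4}{1215}(\bar h-\underline h)^3\Delta^3+O(\Delta^4).
$$

*(c) Under Assumption 1, if $\Delta\le\Delta_0$, $h\in\mathcal H^-$, and $P_h(\Delta)\in\mathcal S$, then $\epsilon(h)=0$.*

The examples start from two independent firms with entry hazards $h_{i0}$ and exit hazards $h_{i1}$. Put $\nu_i=h_{i0}+h_{i1}$ and
$$
\kappa=\frac{(h_{11}-h_{10})(h_{21}-h_{20})(\nu_1-\nu_2)}{90}. \tag{4}
$$
We add opposite responses $L_{12}\approx z\chi$ and $L_{21}\approx-z\chi$. Three of the four restrictions in (1) can be met by small adjustments. To leading order the fourth reads $z(z-\kappa\Delta^3)=0$, and its second root gives the equivalence.

This differs from aliasing (Phillips, 1973). For small $\Delta$ the map $h\mapsto P_h(\Delta)$ is injective on $\mathcal H$, so the hazards are identified once the timing is known. Aliasing does matter at long intervals. In Example 1 with $\theta=\pi$, equation (2) gives $P_h(\Delta)\in\mathcal S$ however large $\epsilon(h)$ is.

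### 3.3 Large Sample Limits on Testing

The constant in Proposition 2(b) is small, so sampling error will usually be the larger obstacle. Suppose that $M$ independent markets are each observed at times $0$ and $\Delta$, starting from a stationary distribution, as in BK's experiments.

For $\mathcal C\subset\mathcal H$, the *detection threshold* $\epsilon^*(\mathcal C)$ is the infimum of the numbers $t\ge0$ for which some test has size at most $0.05$ over $\mathcal S$ and power at least $0.95$ at every $h\in\mathcal C$ with $\epsilon(h)>t$.

**Proposition 3.** *Under Assumption 1, uniformly over $0<\Delta\le\Delta_0$ and $M\ge\Delta^{-2}$,*
$$
\epsilon^*(\mathcal H)\asymp\Delta^3+(M\Delta^2)^{-1/4},
\qquad
\epsilon^*(\mathcal H^-)\asymp(M\Delta^2)^{-1/2}.
$$
*One test attains both rates, and its size is at most $0.05$ for every $M$ and $\Delta$.*

The test checks independence in $2\times2$ tables of pairs of moves and does not require solving either game. The effective sample size is $M\Delta^2$, the order of the number of markets in which two components move. By comparison, a single switching probability is estimated with relative error of order $(M\Delta)^{-1/2}$. Responses to rivals can therefore be estimated precisely in samples that say almost nothing about timing.

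## 4 Numerical Example

If one market's distribution has chi-square divergence $\mathcal D$ from a distribution in the null, the Cauchy–Schwarz inequality bounds the power of every 5% test by
$$
0.05+\sqrt{0.0475\,[(1+\mathcal D)^M-1]}. \tag{5}
$$

**Example 1 (continued).** Let $\tilde P\in\mathcal S$ have the same one-firm marginals as $P_h(\Delta)$. By (2), the uniform distribution is stationary for both. The chi-square divergence of a $2\times2$ table from the product of its marginals is its squared correlation, so
$$
\mathcal D=\frac{4\sin^4\theta}{(e^{4b\Delta}-1)^2-\sin^22\theta}\le\frac{4b^2\Delta^2\delta^4}{1-\delta^2}. \tag{6}
$$

Take $\lambda=\Delta=1$, as in BK, and $b=1/2$. The formulas in the proof of Lemma 1 give a true entry cost of zero. Applied to $\tilde P$, they give both firms the constant entry cost
$$
l_++l_-+(l_+-l_-)\tan\theta,\qquad l_\pm=2\operatorname{artanh}[\gamma(\cos\theta\pm\sin\theta)].
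$$
Table 1 evaluates these expressions. ∎

**Table 1: Bounds for Every 5% Test of Simultaneous Moves**

| Hazard ratio $e^{\epsilon}$ | $\mathcal D$ | Power at $M=400$ | Markets needed for 80% power | Discrete time entry cost |
|---|---|---|---|---|
| 1.25 | $1.48\times10^{-5}$ | below 0.07 | over 170,000 | 1.56 |
| 1.50 | $1.53\times10^{-4}$ | below 0.11 | over 16,000 | 1.59 |
| 2.00 | $1.13\times10^{-3}$ | below 0.22 | over 2,200 | 1.67 |

Most of the spurious entry cost, 1.54, is present even without interaction. The table shows that substantial interaction need not alert the researcher to the error.

## 5 Conclusion

The misspecification that BK document is detectable in the population throughout their Monte Carlo model, provided that market size affects profits. This does not extend to all entry games at any sampling interval. With a fixed state space, bounded hazards, and short intervals, we found the largest interaction that can be hidden exactly and the minimax threshold for detecting the rest. We have not tracked how $\Delta_0$ and the remainder terms vary with $N$. We also leave open whether Proposition 2(c) holds at long intervals.

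## Appendix A: Proofs

### A.1 Proof of Lemma 1

Write firm $i$'s own status first.

(a) At the two states with $a_i=0$, the first equation in (3) is a strictly diagonally dominant linear system for $V_i(0,\cdot)$. The second equation then gives
$$
V_i(1,a_j)=V_i(0,a_j)-\operatorname{logit}\sigma_i(1,a_j),\qquad
F_i(a_j)=-\operatorname{logit}\sigma_i(0,a_j)-\operatorname{logit}\sigma_i(1,a_j).
$$
The first equation at $a_i=1$ determines $u_i$.

(b) Put $g_i(a_j')=u_i(a_j')+\beta[V_i(1,a_j')-V_i(0,a_j')]$. The equilibrium conditions are
$$
\begin{aligned}
V_i(x)&=\beta\sum_{a_j'}P_j(a_j'\mid x)V_i(0,a_j')-\ln P_i(0\mid x),\\
\operatorname{logit}P_i(1\mid x)&=\sum_{a_j'}P_j(a_j'\mid x)g_i(a_j')-(1-a_i)F_i(a_j).
\end{aligned}
$$
The first determines $V_i$ by contraction. The second, at $a_i=1$, is a nonsingular system for $g_i$ and so determines $u_i$. At $a_i=0$ it determines $F_i$. ∎

### A.2 Proof of Proposition 1

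Let $A_s$ be the intensity matrix of $a$ when market size is held at $s$, and let $A=\operatorname{diag}(A_1,\dots,A_n)$. A diagonal similarity in $s$ leaves block diagonal matrices unchanged and turns $Q_0$ into a symmetric tridiagonal matrix $H$ with off-diagonal entries $q=\sqrt{q_1q_2}$. Put $E=e^{\Delta H}$, which has positive entries. We also write $H$ and $E$ for $H\otimes I$ and $E\otimes I$.

Suppose that $P_h(\Delta)\in\mathcal S$. Then $e^{\Delta(H+A)}=KE$ for an invertible block diagonal matrix $K=\operatorname{diag}(K_s)$. We show that $A_s$ does not depend on $s$.

*Step 1. The matrices $A_s$ lie on a line.* Since $KE$ commutes with $H+A$,
$$
K^{-1}(H+A)K=H+EAE^{-1}. \tag{7}
$$
Hence $EAE^{-1}$ is block tridiagonal. Call the first two blocks in its first row $\bar A$ and $B$. The first block row of $(EAE^{-1})E=EA$ gives
$$
A_s=\bar A+\phi(s)B,\qquad \phi(s)=E_{2s}/E_{1s}.
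$$
The function $\phi$ is nonconstant because $E$ is invertible. Suppose, for a contradiction, that $B\ne0$. With $\Phi=\operatorname{diag}(\phi)$, the $n\times n$ matrix $T=E\Phi E^{-1}$ is tridiagonal, and (7) becomes
$$
K_s^{-1}A_sK_s=\bar A+T_{ss}B,\qquad K_s^{-1}K_t=I+T_{st}B/q\quad(|s-t|=1). \tag{8}
$$

*Step 2. The matrix $D=(T+T^\top)/2$ is diagonal and differs from $\Phi$.* Let $e_k$ be orthonormal eigenvectors of $H$ with eigenvalues $\mu_k$. Then
$$
e_k^\top De_l=\cosh(\Delta(\mu_k-\mu_l))\,e_k^\top\Phi e_l. \tag{9}
$$
Because $\Phi$ does not commute with $H$, we obtain a strict case of Fiedler's (1961) inequality:
$$
\sum_s\phi(s)[T_{ss}-\phi(s)]=\sum_{k,l}[\cosh(\Delta(\mu_k-\mu_l))-1](e_k^\top\Phi e_l)^2>0 .
$$
Thus $T_{ss}\ne\phi(s)$ for some $s$, and taking traces in the first part of (8) gives $\operatorname{tr}B=0$. Multiplying the second part for $(s,t)$ and for $(t,s)$ gives
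$$
q(T_{st}+T_{ts})B+T_{st}T_{ts}B^2=0.
$$
If $T_{st}+T_{ts}\ne0$, then $B$ is a nonzero multiple of a nonzero idempotent, and its trace is not zero. Hence $D$ is diagonal.

To use (9), put $t_k(s)=k\pi(s-\frac12)/n$ and define $\vartheta_k\in(-\frac\pi2,\frac\pi2)$ by
$$
\tan\vartheta_k=\frac{\sqrt{q_1}-\sqrt{q_2}}{\sqrt{q_1}+\sqrt{q_2}}\cot\frac{k\pi}{2n},\qquad 1\le k\le n-1 .
$$
Substitution shows that
$$
e_k(s)\propto\sqrt{q_1}\sin\frac{k\pi s}{n}-\sqrt{q_2}\sin\frac{k\pi(s-1)}{n}\propto\cos(t_k(s)-\vartheta_k)
$$
is an eigenvector, with $\mu_k=-q_1-q_2+2q\cos(k\pi/n)$. The remaining eigenvalue is $\mu_0=0$.

*Step 3. The case $q_1\ne q_2$.* Let $\zeta(s)=D_{ss}-\phi(s)$. Then $\sum_s\zeta=0$, and (9) with $k=l$ gives $\sum_s\zeta e_k^2=0$. Using the indices $k$ and $n-k$,
$$
\sum_s\zeta\cos(2t_k-2\vartheta_k)=0=\sum_s\zeta\cos(2t_k+2\vartheta_{n-k}).
$$
Since $0<\tan\vartheta_k\tan\vartheta_{n-k}<1$, we have $\sin(2\vartheta_k+2\vartheta_{n-k})\ne0$. Therefore $\zeta$ is orthogonal to both $\cos2t_k$ and $\sin 2t_k$. All its discrete Fourier coefficients vanish, so $D=\Phi$. This contradicts Step 2.

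*Step 4. The case $q_1=q_2$.* Now $e_k\propto\cos t_k$ for $0\le k<n$. Put $\hat\phi_j=\sum_s\phi(s)\cos t_j(s)$, define $\hat D_j$ likewise, and let $S_j=\sin(j\pi/2n)$. For $0\le k\le l<n$, equation (9) reads
$$
\hat D_{l-k}+\hat D_{l+k}=\cosh(4q\Delta S_{l-k}S_{l+k})(\hat\phi_{l-k}+\hat\phi_{l+k}).
$$
Taking $k=0$ gives
$$
\hat D_j=\cosh(4q\Delta S_j^2)\hat\phi_j,\qquad 0\le j<n. \tag{10}
$$
For even $j$ with $0<j<n$, taking $k=l=j/2$ gives $\hat D_j=\hat\phi_j$. Hence $\hat\phi_j=0$.

For odd $m<m'\le n$, take $l-k=m$, first with $l+k=m'$ and then with $l+k=2n-m'$. Since $\cos t_{2n-m'}=-\cos t_{m'}$ and $S_{2n-m'}=S_{m'}$,
$$
\hat D_m\pm\hat D_{m'}=\cosh(4q\Delta S_mS_{m'})(\hat\phi_m\pm\hat\phi_{m'}).
$$
Comparison with (10) gives $\hat\phi_j=0$ for each $j\in\{m,m'\}$ below $n$. Because $n\ge3$, every odd $j<n$ belongs to such a pair. Thus $\phi$ is constant, a contradiction. This proves (a).

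*Step 5. Part (b).* Suppose that no hazard depends on $s$. Choose a real left eigenvector $w$ of $Q_0$, with eigenvalue $\mu<0$, such that $\theta_{\mathrm{RS}}\sum_sw(s)g(s)=1$. This is possible because $g$ is nonconstant, and necessarily $\sum_sw(s)=0$.

Let $W(a)=\sum_sw(s)V_i(s,a)$. By (3), $W$ does not depend on $a_i$ and
$$
(\rho-\mu)W=a_i+A_{-i}W,
$$
where $A_{-i}$ is the intensity matrix of the rivals' moves. At a maximizer with $a_i=0$ we get $\max W\le0$. At a minimizer with $a_i=1$ we get $\min W>0$. So some hazard depends on $s$, and (a) applies. ∎

### A.3 Auxiliary Lemmas

From here on Assumption 1 holds and $\Delta$ is sufficiently small.

Fix a state $x$, a firm $i$, and a move $j\ne i$. Let $p_{00},p_{10},p_{01},p_{11}$ be the probabilities that the two components concerned take, at time $\Delta$, their values in $x$, $x^i$, $x^j$, $(x^i)^j$. The other components are summed out. Define
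$$
R_{ij}(x)=\ln\frac{p_{00}p_{11}}{p_{10}p_{01}},\qquad r(h)=\max_{i,j,x}|R_{ij}(x)| .
$$
If $P_h(\Delta)\in\mathcal S$, then $r(h)=0$. In a duopoly the converse also holds. For two firms, put
$$
Y_{ij}=\tfrac12(L_{ij}+L_{ji}),\qquad Z_{ij}=\tfrac12\chi_{ij}(L_{ij}-L_{ji}).
$$

**Lemma 2.** *Let $h,h^\circ\in\mathcal H$ with $\epsilon(h^\circ)=0$, and let $v=\ln h-\ln h^\circ$. Let $J_\Delta$ be the derivative of $R$ with respect to $\ln h$ at $h^\circ$. Then*
$$
R_{ij}=\ln\frac{e^{L_{ij}}+e^{L_{ji}}}{2}+O(\Delta\|v\|). \tag{11}
$$
*For two firms, $(J_\Delta v)_{ij}=Y_{ij}+O(\Delta\|v\|)$ and*
$$
R_{ij}=(J_\Delta v)_{ij}+\ln\cosh Z_{ij}+O(\Delta\|v\|^2). \tag{12}
$$

*Proof.* Write $h_j$ for the rate of move $j$. The exponential series gives $p_{00}=1+O(\Delta)$, $p_{10}=\Delta h_i(x)+O(\Delta^2)$, $p_{01}=\Delta h_j(x)+O(\Delta^2)$, and
$$
p_{11}=\tfrac12\Delta^2[h_i(x)h_j(x^i)+h_j(x)h_i(x^j)]+O(\Delta^3).
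$$
After cancelling powers of $\Delta$, the function $R$ is analytic in $(\Delta,\ln h)$ near $\Delta=0$. Its value $R^0$ at $\Delta=0$ is the leading term in (11), which for two firms equals $Y_{ij}+\ln\cosh Z_{ij}$.

The function $(R-R^0)/\Delta$ is also analytic, and it vanishes at $h^\circ$. Its first and second derivatives are bounded on the compact set concerned. Taylor's theorem in $v$ gives the claims. ∎

In a duopoly, $J_\Delta$ annihilates perturbations in which each $v_i$ depends only on $a_i$. We may therefore work in the four-dimensional space $\mathcal V$ on which $v_i=0$ when the rival is inactive. Put $z(v)=\frac14\sum_xZ_{12}(x)$.

Always $\sum_xY_{12}(x)=0$. If $Y_{12}=0$, then $\chi L_{12}=-\chi L_{21}$. The left side depends only on $a_1$ and the right side only on $a_2$, so both equal $z(v)$. Thus $v\mapsto(Y_{12},z)$ is an isomorphism from $\mathcal V$ onto the product of the sum-zero hyperplane in $\mathbb R^4$ with $\mathbb R$.

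**Lemma 3.** *In a duopoly there are weights $\omega(x)=\frac14+O(\Delta)$, summing to one, such that for all $v$,*
$$
\sum_x\omega(x)(J_\Delta v)(x)=-\tfrac12\kappa_\Delta\Delta^3z(v).
$$
*Here $\kappa_\Delta=\kappa+O(\Delta)$, and $\kappa$ is given by (4) at $h^\circ$.*

*Proof. Step 1. The weights.* By Lemma 2, $J_\Delta$ maps $\{v\in\mathcal V:z(v)=0\}$ onto a hyperplane within $O(\Delta)$ of the sum-zero hyperplane. Let $\omega$ be its normal, scaled to sum to one. Then $\omega^\top J_\Delta v$ is a multiple of $z(v)$, and it suffices to evaluate it in one direction.

*Step 2. The derivative.* Put $p_i=h_{i0}/\nu_i$, $w_i=p_i(1-p_i)$, $k_i=1-2p_i$, and $f_i=a_i-p_i$. Under $h^\circ$, the drift $m_i=(1-2a_i)h_i$ equals $-\nu_if_i$, and
$$
\mathrm E_xf_i(t)=e^{-\nu_it}f_i,\qquad
\operatorname{Var}_xa_i(t)=w_i(1-e^{-2\nu_it})+k_i(e^{-\nu_it}-e^{-2\nu_it})f_i .
$$
The firms never jump together, so for any hazards
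$$
\frac{d}{dt}\operatorname{Cov}_x(a_1,a_2)=\operatorname{Cov}_x(m_1,a_2)+\operatorname{Cov}_x(a_1,m_2). \tag{13}
$$
Up to directions that $J_\Delta$ annihilates, a perturbation adds $(d_i+e_if_i)f_j$ to $m_i$. The first variation $\Gamma$ of the covariance solves $\Gamma(0)=0$ and
$$
\Gamma'(t)=-(\nu_1+\nu_2)\Gamma(t)+\sum_{i\ne j}(d_i+e_ie^{-\nu_it}f_i)\operatorname{Var}_xa_j(t).
$$
Let $\xi=\nu_1\Delta$, $\eta=\nu_2\Delta$, and
$$
A(\xi,\eta)=2\int_0^1e^{\xi t}\sinh(\eta t)\,dt,\qquad B(\xi,\eta)=\int_0^1e^{\eta t}(1-e^{-\xi t})\,dt.
$$
Integration gives $\Gamma(\Delta)=\Delta e^{-\xi-\eta}(c_0+c_1f_1+c_2f_2+c_3f_1f_2)$, where
$$
\begin{aligned}
c_0&=w_2A(\xi,\eta)d_1+w_1A(\eta,\xi)d_2, & c_1&=w_2A(0,\eta)e_1+k_1B(\xi,\eta)d_2,\\
c_2&=w_1A(0,\xi)e_2+k_2B(\eta,\xi)d_1, & c_3&=k_2B(\eta,0)e_1+k_1B(\xi,0)e_2 .
\end{aligned}
$$
Since $p_{00}p_{11}-p_{10}p_{01}=\chi\operatorname{Cov}_x(a_1,a_2)$,
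$$
(J_\Delta v)(x)=\frac{\chi\,\Gamma(\Delta)}{\operatorname{Var}_xa_1(\Delta)\operatorname{Var}_xa_2(\Delta)} . \tag{14}
$$

*Step 3. One direction.* Choose
$$
\begin{aligned}
d_1&=\frac{2w_1}{\Delta}A(\eta,\xi), & e_1&=\frac{2k_1}{\Delta}\,\frac{B(\xi,\eta)A(\xi,\eta)}{A(0,\eta)},\\
d_2&=-\frac{2w_2}{\Delta}A(\xi,\eta), & e_2&=-\frac{2k_2}{\Delta}\,\frac{B(\eta,\xi)A(\eta,\xi)}{A(0,\xi)} .
\end{aligned}
$$
Then $c_0=c_1=c_2=0$ and
$$
c_3=\frac{2k_1k_2}{\Delta}[G(\xi,\eta)-G(\eta,\xi)],\qquad G(\xi,\eta)=\frac{B(\eta,0)B(\xi,\eta)A(\xi,\eta)}{A(0,\eta)}.
$$
Termwise integration yields
$$
\begin{aligned}
\frac{A(\xi,\eta)}{A(0,\eta)}&=1+\frac{2\xi}3+\frac{\xi^2}4+\frac{\xi^3}{15}+\frac{\xi\eta^2}{90}+O(\Delta^4),\\
\frac{2B(\xi,\eta)}{\xi}&=1+\frac{2\eta-\xi}{3}+\frac{3\eta^2-3\xi\eta+\xi^2}{12}+\frac{4\eta^3-6\xi\eta^2+4\xi^2\eta-\xi^3}{60}+O(\Delta^4).
\end{aligned}
$$
Multiplying the three factors,
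$$
\frac{4G(\xi,\eta)}{\xi\eta}=1+\frac{\xi+\eta}3+\frac{\xi^2+\eta^2}9+\frac{\xi\eta}{12}+\frac{\xi^3+\eta^3}{45}+\frac{8\xi^2\eta+11\xi\eta^2}{270}+O(\Delta^4).
$$
Only the last displayed fraction is asymmetric. Hence $G(\xi,\eta)-G(\eta,\xi)=\xi^2\eta^2(\eta-\xi)/360+O(\Delta^6)$.

Now substitute $\operatorname{Var}_xa_i(\Delta)=\Delta h_i^\circ(x)(1+O(\Delta))$, $\chi f_1f_2=h_1^\circ h_2^\circ/(\nu_1\nu_2)$, and $k_i\nu_i=h_{i1}-h_{i0}$ into (14). In all four states,
$$
(J_\Delta v)(x)=\frac{k_1k_2\,\xi\eta(\eta-\xi)}{180}+O(\Delta^4)=-\tfrac12\kappa\Delta^3+O(\Delta^4).
$$

Finally, $d_1=2w_1\nu_1+O(\Delta)$ and $e_1=k_1\nu_1+O(\Delta)$, so $d_1+e_1f_1=h_1^\circ+O(\Delta)$. This says that $L_{12}=\chi+O(\Delta)$. Likewise $L_{21}=-\chi+O(\Delta)$, so $z(v)=1+O(\Delta)$. ∎

**Lemma 4.** *Let $h\in\mathcal H$, and write $\epsilon=\epsilon(h)$ and $r=r(h)$.*

*(a) For any two firms there are probability weights $\varpi(x)\ge c$, a weighted average $\bar Z_{ij}$ of the values $Z_{ij}(x)$, and a number $\kappa_{ij}$ within $O(\Delta)$ of (4) at some hazards in $[\underline h,\bar h]$, such that*
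$$
\sum_x\varpi R_{ij}=\sum_x\varpi\ln\cosh Z_{ij}-\tfrac12\kappa_{ij}\Delta^3\bar Z_{ij}+O(\Delta\epsilon^2). \tag{15}
$$

*(b) $\epsilon^2\le C(r+\Delta^6)$.*

*(c) If $h\in\mathcal H^-$, then $\epsilon\le Cr$.*

*Proof.* (a) Let $h_i^\circ(a_i)$ be firm $i$'s hazard when $s=1$ and all rivals are inactive. Then $\|v\|\le C\epsilon$. Let $\pi^\circ$ be the stationary distribution, under $h^\circ$, of the components other than $i$ and $j$. It is bounded below.

Equations (13) and (14) hold for the pair $(i,j)$ in the full model. Average the linearization of (13) over the initial values of the other components with weights $\pi^\circ$. Under $h^\circ$ those components are then stationary and independent of the pair. The result is the duopoly equation with $v_i$ and $v_j$ replaced by their $\pi^\circ$-averages. The denominator in (14) does not involve the other components. Lemma 3 and (12) therefore give (15) with $\varpi=\omega\otimes\pi^\circ$.

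(b) All the $L_{ij}$ are bounded, so $\ln\cosh Z\ge cZ^2$. By (15),
$$
\max_xZ_{ij}(x)^2\le C(r+\Delta^3\epsilon+\Delta\epsilon^2).
$$
By (11), for two firms,
$$
|Y_{ij}|\le r+\ln\cosh Z_{ij}+C\Delta\epsilon, \tag{16}
$$
and hence $|L_{ij}|\le2|Z_{ij}|+r+C\Delta\epsilon$. For a jump $j$ of market size we have $L_{ji}=0$, so (11) gives
$$
|L_{ij}|\le C(r+\Delta\epsilon). \tag{17}
$$
Since $r$ is bounded, these estimates give $\epsilon^2\le C(r+\Delta^3\epsilon+\Delta\epsilon^2)$. The claim follows for small $\Delta$.

(c) Now $L_{ij}(x)$ and $L_{ji}(x)$ never have opposite signs. The leading term in (11) is thus at least $c\max(|L_{ij}|,|L_{ji}|)$ in absolute value. Hence $r\ge(c-C\Delta)\epsilon$. ∎

### A.4 Proof of Proposition 2

Part (c) follows from Lemma 4(c).

*Step 1. The largest value of $|\kappa|$.* Let $w=\bar h-\underline h$ and $g_i=|h_{i1}-h_{i0}|$. Since $2\underline h+g_i\le\nu_i\le2\bar h-g_i$, we have $|\nu_1-\nu_2|\le2w-g_1-g_2$. By the inequality of arithmetic and geometric means,
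$$
|\kappa|\le\frac{(2w/3)^3}{90}=\frac{4w^3}{1215}=:\bar\kappa .
$$
Equality holds at $(h_{10},h_{11},h_{20},h_{21})=(\underline h+w/3,\ \bar h,\ \underline h,\ \underline h+2w/3)$.

*Step 2. The upper bound.* Suppose that $r=0$ and $\epsilon>0$. Lemma 4(b) gives $\epsilon=O(\Delta^3)$. By (16) and (17), every $Y_{ij}$ and every response to market size is $O(\Delta\epsilon)$.

We claim that if these quantities vanish exactly, then each $Z_{ij}$ is constant in $x$. In that case $\ln h_i$ does not depend on $s$. Expand it as $\sum_{T\subset\{1,\dots,N\}}\hat h_i(T)\chi_T$, where $\chi_T=\prod_{k\in T}(-1)^{a_k}$. Then
$$
L_{ij}=-2\sum_{T\ni j}\hat h_i(T)\chi_T .
$$
The identity $L_{ij}=-L_{ji}$ gives $\hat h_i(T)=0$ when $j\in T$ and $i\notin T$. It gives $\hat h_i(T)=-\hat h_j(T)$ when $i,j\in T$. If $T$ contains three firms $i,j,k$, then $\hat h_i(T)=-\hat h_j(T)=\hat h_k(T)=-\hat h_i(T)$, so these coefficients vanish. Only $T=\{i,j\}$ contributes to $L_{ij}$, which proves the claim.

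All the quantities in the claim are linear in $\ln h$ on a fixed finite-dimensional space. It follows that in general $Z_{ij}(x)=\bar Z_{ij}+O(\Delta\epsilon)$. Some pair of firms therefore has $|\bar Z_{ij}|=\epsilon(1+O(\Delta))$. For this pair, (15) becomes
$$
\bar Z_{ij}^2=\kappa_{ij}\Delta^3\bar Z_{ij}+O(\Delta\epsilon^2).
$$
Hence $\epsilon\le\bar\kappa\Delta^3+O(\Delta^4)$.

*Step 3. Exact solutions.* Consider a duopoly and a base point $h^\circ$ with $\epsilon(h^\circ)=0$. Let $v^1\in\mathcal V$ have $L_{12}=\chi=-L_{21}$, and let $\mathcal V_0=\{v\in\mathcal V:z(v)=0\}$. As in Crandall and Rabinowitz (1971), we divide out the trivial solution. For $z\in\mathbb R$ and $v\in\mathcal V_0$, define
$$
\mathcal F(\Delta,z,v)=z^{-1}R_{12}\big(\Delta,\ \ln h^\circ+z(v^1+v)\big)\in\mathbb R^4 .
$$
This extends analytically to $z=0$, because $R_{12}$ vanishes there.

The formula $R^0=Y+\ln\cosh Z$ shows that $\mathcal F(0,0,0)=0$, and that the derivative of $\mathcal F$ in $(z,v)$ at this point is
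$$
(z,v)\mapsto\tfrac12z\mathbf 1+Y_{12}(v).
$$
This map is invertible, since $Y_{12}$ maps $\mathcal V_0$ onto the sum-zero hyperplane. The implicit function theorem gives a solution $(z,v)=O(\Delta)$ of $\mathcal F=0$, uniformly over base points in $\mathcal H$. The corresponding hazards satisfy $P_h(\Delta)\in\mathcal S$.

To find $z$, divide (12) by $z$, extend it to $z=0$ by continuity, and apply the weights of Lemma 3. We use the lemmas with a slightly wider hazard interval. The result is
$$
0=-\tfrac12\kappa_\Delta\Delta^3+z\big(\tfrac12+O(\Delta)\big).
$$
Thus $z=\kappa\Delta^3+O(\Delta^4)$, with $L_{12}=z(\chi+O(\Delta))$ and $L_{21}=-z(\chi+O(\Delta))$.

*Step 4. The lower bound.* Take for $h^\circ$ the maximizer in Step 1 for the interval $[\underline h+\Delta,\bar h-\Delta]$. The solution in Step 3 is within $O(\Delta^3)$ of $h^\circ$, so its hazards lie in $[\underline h,\bar h]$. It has $\epsilon=\bar\kappa\Delta^3+O(\Delta^4)$. Add $N-2$ firms with constant hazards and let no firm respond to market size. This proves (b).

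*Step 5. Part (a).* Fix a base point with $\kappa\ne0$, and apply Step 3 at a small interval $\Delta'$. Then $z\ne0$, so every hazard depends on the rival's status. The argument for (11) shows that the log response of each one-period switching probability to the rival is $L_{ij}+O(\Delta'|z|)$, which is also nonzero.

Multiplying the hazards by $\Delta'/\Delta$ gives the same transition matrix at interval $\Delta$. For small $\Delta'$ the new hazards lie in $(0,\lambda)$ and the matrix is close to the identity. Both parts of Lemma 1 apply. ∎

### A.5 Proof of Proposition 3

Put $\tau=(M\Delta^2)^{-1/2}\le1$.

**Size.** For each triple $(x,i,j)$, let $n_{kl}$ count the markets that start at $x$ and fall in cell $(k,l)$ of the table in Section A.3. Let $\hat n=n_{1\cdot}n_{\cdot1}/n_{\cdot\cdot}$, with $\hat n=0$ for an empty table, and let $K$ be the number of tables. Reject if some table has
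$$
(n_{11}-\hat n)^2>20K\hat n .
$$
Under any $P\in\mathcal S$, rows and columns are independent. Given the margins, $n_{11}$ is hypergeometric with mean $\hat n$ and variance at most $\hat n$. Chebyshev's inequality and a union bound give size at most $0.05$.

**Upper bounds.** Let $h\in\mathcal H$, and take a table with $|R_{ij}(x)|=r$. Stationary probabilities are bounded below on $\mathcal H$, so $n_{kl}$ is binomial with mean of order $M\Delta^{k+l}$. By Chebyshev's inequality, with probability at least $0.95$ all four counts have relative error at most $C_1\tau$.

Suppose that $r\ge C_2\tau$ for a large constant $C_2$. Since $r$ is bounded, $C_1\tau\le\frac12$. On the event above, the sample log odds ratio is then bounded, and its absolute value is at least $r-8C_1\tau\ge r/2$. Hence
$$
|n_{11}-\hat n|=\frac{|n_{00}n_{11}-n_{10}n_{01}|}{n_{\cdot\cdot}}\ge cM\Delta^2r,\qquad \hat n\le CM\Delta^2 .
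$$
The test rejects if $C_2$ is large enough. By Lemma 4, $r\ge C_2\tau$ whenever $\epsilon>C(\Delta^3+\sqrt\tau)$. On $\mathcal H^-$ it holds whenever $\epsilon>C\tau$.

**Lower bounds.** At a point with $P_h(\Delta)\in\mathcal S$, power cannot exceed size. Proposition 2(b) therefore gives $\epsilon^*(\mathcal H)\ge c\Delta^3$.

For the other bounds we use duopolies, extended as in Step 4 of Section A.4. The added components have the same distribution under both hypotheses, so they do not affect the divergence. Put $b=(\underline h+\bar h)/2$.

In Example 1 take $\delta=c\sqrt\tau$ with $c$ small. Then $h\in\mathcal H$, and (6) gives $M\mathcal D\le Cc^4$. By (5), every 5% test has power below $0.95$. Since $\epsilon(h)\ge2\delta$, we obtain $\epsilon^*(\mathcal H)\ge2c\sqrt\tau$.

For strategic substitutes take $h_1=h_2=b(1+\delta\chi)$ with $\delta=c\tau$. Let $\tilde P$ be the product of the one-firm marginals of $P=P_h(\Delta)$. By (11), $r=O(\delta)$, so
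$$
|P(x,x')-\tilde P(x,x')|=|p_{00}p_{11}-p_{10}p_{01}|=O(\Delta^2\delta).
$$
Every entry of $\tilde P$ is at least a constant times $\Delta^2$. Each row of $P$ thus has chi-square divergence $O(\Delta^2\delta^2)$ from that of $\tilde P$. The stationary distributions satisfy
$$
(\tilde\pi-\pi)\frac{I-P}{\Delta}=\tilde\pi\,\frac{\tilde P-P}{\Delta}=O(\Delta\delta).
$$
The matrix $(I-P)/\Delta=-Q+O(\Delta)$ has a uniformly bounded inverse on row vectors that sum to zero. Hence $\tilde\pi-\pi=O(\Delta\delta)$, and the divergence for one market is $\mathcal D=O(\Delta^2\delta^2)$. So $M\mathcal D\le Cc^2$, and for small $c$ the bound (5) gives $\epsilon^*(\mathcal H^-)\ge2c\tau$. ∎
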